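\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Admissibility of the Gaussian Mechanism among I.I.D.\ Noises: An Exact Threshold for Small $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The offset-symmetric Gaussian tail (OSGT) distribution can give better differential privacy (DP) than a Gaussian of the same variance, at the price of a heavier tail. We ask when such a price has to be paid. Consider $k$ queries, each of sensitivity $\Delta$, answered with i.i.d.\ additive noise. Call the Gaussian mechanism calibrated to $(\eps,\delta)$ admissible if no such $(\eps,\delta)$-DP noise lowers the error probability $\Prob[|Y|>y]$ at some $y$ without raising it at another. For every $\eps>0$ and all sufficiently small $\delta$, we prove that the Gaussian mechanism is admissible exactly when
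$$k\ge k^*=1+\eps\Big/\log\frac{\eps+\rho}{\eps-\rho},$$
where $\rho$ is its zero-concentrated DP parameter. As $\delta\to0$, $k^*\sim2\log(1/\delta)$. The lower bound has no error term and assumes no regularity of the noise, but how small $\delta$ must be is not explicit. For $k<k^*$, we construct log-concave noise with a smaller $\delta$ and a smaller error probability at every $y>0$. We also find the corresponding exact threshold for R\'enyi DP, for all parameter values.
\end{abstract}

\begin{IEEEkeywords}
Differential privacy, Gaussian mechanism, admissibility, stochastic dominance, R\'enyi divergence.
\end{IEEEkeywords}

\section{Introduction}

One reason for using Gaussian noise in differential privacy (DP) \cite{dmns} is that it rarely produces large errors. Sadeghi and Korki \cite{osgt} asked whether a better privacy guarantee can be had while keeping a sub-Gaussian tail. They proposed the offset-symmetric Gaussian tail (OSGT) distribution, whose density is proportional to a product of Gaussian and Laplace densities. In their examples, with one and with eight queries, it reduces $\delta$ by orders of magnitude at the same variance.

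They also proved that its tail is heavier than that of the Gaussian it is compared with \cite[Prop.~3]{osgt}. Whether the change is an improvement can therefore depend on how errors are priced. This is awkward for a public data release, whose users have different loss functions. It leads to the following question.

\emph{Can i.i.d.\ noise match the privacy of the Gaussian mechanism and improve on its error for every loss that increases with the size of the error?}

We show that the answer changes from yes to no at an explicit number of queries, provided that $\delta$ is small. We use the following notion of improvement. Here $\delta^Y(\eps)$ and $\delta^{\N}(\eps)$ are the worst-case privacy profiles of i.i.d.\ noise $Y$ and of $\N(0,\sigma^2)$ noise on $k$ queries of sensitivity $\Delta$ each, and $Q$ is the standard Gaussian tail function.

\begin{definition}[Domination and Admissibility]\label{def:dom}
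A real random variable $Y$ is \emph{dominated} by $\N(0,\sigma^2)$ if
\begin{equation}\label{eq:dom}
\Prob[|Y|>y]\le2Q(y/\sigma)\qquad\text{for all }y\ge0.
\end{equation}
It is \emph{properly dominated} if the inequality is also strict for some $y$. The Gaussian mechanism is \emph{admissible} at $(k,\eps)$ if every properly dominated $Y$ has $\delta^Y(\eps)>\delta^{\N}(\eps)$.
\end{definition}

Condition \eqref{eq:dom} says that $Y$ is at least as good as the Gaussian for every nondecreasing function of $|Y|$. With $\rho=k\Delta^2/(2\sigma^2)$, the condition that governs admissibility turns out to be
\begin{equation}\label{eq:T}
\eps\tanh\frac{\eps}{2(k-1)}\le\rho,
\end{equation}
where the hyperbolic tangent is read as $1$ for $k=1$.

\subsection{Related Work}

Most comparisons with the Gaussian mechanism fix one cost, usually the variance. Besides OSGT, improvements come from truncated Laplace noise for one query \cite{geng}, flipped Huber noise \cite{huber}, and generalized Gaussian noise \cite{zhang}. Gilani et al.\ \cite{gilani} optimize the noise numerically and report gains for roughly 10 to 40 compositions.

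The known converses for this cost are asymptotic \cite{dsz,schrodinger,wei}. The closest to our work is that of Wei, Bienstock and Polychroniadou \cite{wei}. At fixed $\eps$, small $\delta$ and equal mean square error, they show that no additive noise improves $\delta$ by more than $o(1)$ as the dimension grows. Their class of competitors is larger than ours, since it allows dependent noise and constrains only the second moment. Their bound does not exclude an improvement in any finite dimension, even one satisfying \eqref{eq:dom}. We exclude it for i.i.d.\ noise and, for small $\delta$, locate the first dimension at which it becomes impossible.

The order \eqref{eq:dom} is Birnbaum's peakedness \cite{birnbaum}, and admissibility for all monotone losses was studied in statistics by Hwang \cite{hwang}. Awan and Ramasethu \cite{awan} use this order in DP. Their results imply that, for one query, Gaussian noise is stochastically smallest among noises that meet its entire trade-off curve at every shift. We require only one pair $(\eps,\delta)$, at one sensitivity and after composition. We know of no earlier exact optimality result for the Gaussian mechanism under this weaker requirement.

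Our proofs borrow three ideas. Relating a trade-off function to the distribution function on a grid comes from \cite{awan}, in the framework of \cite{drs}. Testing with normal scores, and bounding the power by convexity, follows the Chernoff--Savage theorem and its proof by Gastwirth and Wolff \cite{cs,gw}. Contour integrals for privacy profiles are used in the saddle-point accountant \cite{saddle}.

\subsection{Main Contributions}

The noise is i.i.d.\ unless stated otherwise.
\begin{itemize}
\item Whenever \eqref{eq:T} fails, we construct symmetric log-concave noise that improves $\delta$, the variance and every tail probability simultaneously (Theorem~\ref{thm:main}(a)).

\item When \eqref{eq:T} holds, we prove admissibility, provided that $k\ge13$, $\rho\le\rho_0$, and $\sigma/\Delta$ exceeds a constant depending only on $\rho_0$ (Theorem~\ref{thm:main}(b)). These provisos are automatic for fixed $\eps$ and sufficiently small $\delta$, which gives a characterization for every $k$ (Corollary~\ref{cor}).

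\item For $k\ge2$ and $\sigma\ge25\Delta$, we give an approximate lower bound with explicit constants, on an explicit interval of $\eps$. It allows independent noises with different laws (Theorem~\ref{thm:explicit}).

\item For R\'enyi DP, we find the exact order up to which no dominated noise beats the Gaussian. It is close to $\sigma/\Delta+1/2$ when $\sigma/\Delta$ is large (Theorem~\ref{thm:renyi}).

\item At $\eps=ak\Delta/\sigma$, with $a>1$ fixed and $\sigma/\Delta$ large, dominated noise reduces $\delta$ by a factor exponential in $k$ (Theorem~\ref{thm:exp}). For large $k$ and $\sigma/\Delta$, the boundary of \eqref{eq:T} is at $a\approx1$.
\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:prop} derives the threshold from a first variation. Section~\ref{sec:privacy} presents the theorems, which are proved in the appendices. Section~\ref{sec:concl} concludes.

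\section{Preliminaries}\label{sec:prelim}

Let $q$ be an $\R^k$-valued query whose coordinates each change by at most $\Delta$ between neighboring datasets. The mechanism releases $q(x)+\mathbf Y$, where $\mathbf Y=(Y_1,\dots,Y_k)$ consists of independent copies of $Y$.

\begin{definition}[Privacy Profiles]
For $\eps>0$ and $\alpha>1$, let
$$\delta^Y(\eps)=\sup_{\|t\|_\infty\le\Delta}\ \sup_E\big(\Prob[\mathbf Y+t\in E]-e^\eps\Prob[\mathbf Y\in E]\big),\qquad
R^Y_\alpha=\sup_{\|t\|_\infty\le\Delta}D_\alpha(\mathbf Y+t\,\|\,\mathbf Y),$$
where $D_\alpha$ is the R\'enyi divergence.
\end{definition}

These are the best approximate and R\'enyi DP guarantees that hold for all such queries. Allowing randomized tests in place of events does not change $\delta^Y$. For a test, \emph{size} and \emph{power} mean the probabilities of rejection without and with the shift. Our lower bounds also apply to the larger class of queries of Euclidean sensitivity $\sqrt k\Delta$, on which the Gaussian guarantees are unchanged.

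In Section~\ref{sec:prop} and in all proofs we rescale so that $\sigma=1$. We write $G$ for a standard Gaussian variable and $\varphi,\Phi$ for its density and distribution function. Set
$$h=\frac\Delta\sigma,\quad\mu=\sqrt k\,h=\sqrt{2\rho},\quad a=\frac\eps{kh},\quad a_\pm=a\pm\frac h2,\quad z=\sqrt k\,a,\quad v=1-\frac1k.$$
The letters $c,C$ denote positive constants that may change from line to line.

\textbf{The Gaussian mechanism \cite{balle,bun}:} Its R\'enyi guarantee is $\alpha\rho$. At the shift $h\mathbf 1$, its worst-case event is $E^*=\{y:\sum_iy_i>ka_+\}$. Since $e^\eps\varphi(\sqrt ka_+)=\varphi(\sqrt ka_-)$,
$$\delta^{\N}(\eps)=Q(\sqrt ka_-)-e^\eps Q(\sqrt ka_+)=\varphi(\sqrt ka_-)\int_0^\infty2\sinh(\mu y/2)\,e^{-zy-y^2/2}\,dy.$$
Consequently,
\begin{equation}\label{eq:size}
c\,\frac{\mu\varphi(\sqrt ka_-)}{1+z^2}\le\delta^{\N}(\eps)\le C\,\frac{\mu\varphi(\sqrt ka_-)}{1+z^2},
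\end{equation}
where $c$ is absolute and $C$ depends only on an upper bound for $\rho$.

\textbf{Blackwell's theorem (see \cite{drs}):} Suppose that, at every size, the best test of $P_0$ against $P_1$ is at least as powerful as the best test of $P_0'$ against $P_1'$. Then one Markov kernel maps $P_0$ to $P_0'$ and $P_1$ to $P_1'$.

\textbf{Gebelein's inequality \cite{gebelein}:} If $X,X'$ are jointly Gaussian with correlation $r$, then square-integrable functions $f(X)$ and $g(X')$ have correlation at most $|r|$.

\section{Properties of Dominated Noise}\label{sec:prop}

\subsection{Reduction to Symmetric Noise}

Let $H(\mathbf Y)$ be the inner supremum in the definition of $\delta^Y(\eps)$ at $t=h\mathbf 1$.

\begin{proposition}\label{prop:sym}
(i) For any noise vector, $\delta^Y(\eps)\ge H(s_1Y_1,\dots,s_kY_k)$, where the $s_i$ are independent uniform signs. (ii) If $Y$ has a positive symmetric log-concave density, then the suprema defining $\delta^Y(\eps)$ and $R^Y_\alpha$ are attained at $t=h\mathbf 1$.
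\end{proposition}
\begin{IEEEproof}
For (i), condition on the signs. Since $s_iY_i+h=s_i(Y_i+s_ih)$, the conditional pair of laws is an image of the pair for the shift $hs$. Now average over $s$.

For (ii), let $F$ be the distribution function of $Y$. The likelihood ratio is monotone, so the best size-$u$ test of $Y$ against $Y+t$ has power $F(F^{-1}(u)+|t|)$. This increases with $|t|$. Apply Blackwell's theorem in each coordinate.
\end{IEEEproof}

Random signs do not change $|Y|$. It therefore suffices to prove lower bounds on $H$ for symmetric noise.

\subsection{The First Variation}

For symmetric $Y$, define the \emph{tail deficit}
$$\beta(x)=Q(x)-\Prob[Y>x],\qquad x\ge0.$$
Domination means $\beta\ge0$. Let $T$ be the sum of $Y$ and $k-1$ independent standard Gaussians, and put
$$L(Y)=k\big(\Prob[T>ka_-]-e^\eps\Prob[T>ka_+]-\delta^{\N}(\eps)\big).$$
Thus $L(Y)$ is $k$ times the effect on the test $E^*$ of replacing one Gaussian coordinate by $Y$.

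\begin{proposition}\label{prop:var}
For $k\ge2$,
\begin{equation}\label{eq:L}
L(Y)=\frac{2k\,\varphi(\sqrt ka_-)}{\sqrt{k-1}}\int_0^\infty e^{-x^2/(2(k-1))}\,W(x)\,\beta(x)\,dx,
\end{equation}
where
$$W(x)=e^{-a_+^2/(2v)}\sinh(a_+x/v)-e^{-a_-^2/(2v)}\sinh(a_-x/v).$$
If \eqref{eq:T} fails, then $W<0$ on some interval $(0,x_0)$. If \eqref{eq:T} holds and $h\le1/2$, then $a_-<\sqrt v$ and $W(x)\ge ch\min(1,x^3)$ for all $x>0$, with $c$ absolute.
\end{proposition}
\begin{IEEEproof}
We have $L(Y)=k(\E w(Y)-\E w(G))$, where
$$w(x)=Q\Big(\frac{ka_--x}{\sqrt{k-1}}\Big)-e^\eps Q\Big(\frac{ka_+-x}{\sqrt{k-1}}\Big).$$
By symmetry, this equals $-k\int_0^\infty(w'(x)-w'(-x))\beta(x)\,dx$. Formula \eqref{eq:L} follows from the identity
$$\varphi\Big(\frac{kb-x}{\sqrt{k-1}}\Big)=\varphi(\sqrt kb)\exp\Big(-\frac{b^2}{2v}+\frac{bx}v-\frac{x^2}{2(k-1)}\Big).$$

Expand $W(x)=\sum_{n\text{ odd}}A_n(x/v)^n/n!$, with $A_n=a_+^ne^{-a_+^2/(2v)}-a_-^ne^{-a_-^2/(2v)}$. Since $a_\pm=(\eps\pm\rho)/(kh)$, the inequality $A_1\ge0$ reads
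\begin{equation}\label{eq:T2}
(\eps-\rho)\,e^{\eps/(k-1)}\le\eps+\rho,
\end{equation}
which is a rearrangement of \eqref{eq:T}. If it fails, $W$ is negative for small $x>0$.

Suppose that it holds. Then $a_-<\sqrt v$, because $be^{-b^2/(2v)}$ is strictly decreasing for $b\ge\sqrt v$. For odd $n$,
$$A_n=a_-^{n-1}A_1+(a_+^{n-1}-a_-^{n-1})\,a_+e^{-a_+^2/(2v)}\ge0.$$
If $a_+\le1/2$, then $A_1=\int_{a_-}^{a_+}(1-b^2/v)e^{-b^2/(2v)}db\ge ch$. Otherwise $a\ge1/4$ and $1/2\le a_+\le3/2$, so $A_3\ge2ah\,a_+e^{-a_+^2}\ge ch$. Either case gives the bound on $W$.
\end{IEEEproof}

\subsection{A Family of Dominated Densities}

Proposition~\ref{prop:var} suggests moving mass inward near the origin and leaving the tails alone. For $x_0>0$, let
\begin{equation}\label{eq:family}
f_\theta=\varphi+\theta\beta_0',\qquad\beta_0(x)=x\,(1-x^2/x_0^2)_+^4.
\end{equation}
The function $\beta_0'$ is even, compactly supported and twice continuously differentiable, and it integrates to zero. For small $\theta>0$, $f_\theta$ is therefore a positive symmetric log-concave density. A variable $Y_\theta$ with this density has tail deficit $\theta\beta_0\ge0$, so it is properly dominated.

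\section{Privacy Performance of Dominated Noise}\label{sec:privacy}

\subsection{Approximate Differential Privacy}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\eps,\sigma,\Delta>0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:T} fails, there is a symmetric log-concave $Y$ with $\delta^Y(\eps)<\delta^{\N}(\eps)$ and $\Prob[|Y|>y]<2Q(y/\sigma)$ for all $y>0$.
\item[(b)] For every $\rho_0>0$ there is an $s_0=s_0(\rho_0)$ with the following property. If \eqref{eq:T} holds, $k\ge13$, $\rho\le\rho_0$ and $\sigma\ge s_0\Delta$, then every properly dominated $Y$ has $\delta^Y(\eps)>\delta^{\N}(\eps)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:a} and~\ref{app:b}.
\end{IEEEproof}

The first variation alone does not prove (b). All $k$ coordinates change at once, and the noise need not be close to Gaussian or have a density. We use two tests. If $\E Y^2$ is noticeably below $\sigma^2$, we convert the likelihood ratio of each coordinate to a normal score and add the scores. If $\E Y^2$ is close to $\sigma^2$, we add the outputs themselves, with a little smoothing, and show that the first variation outweighs all higher-order terms uniformly in $k$.

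Now calibrate $\sigma$ so that $\delta^{\N}(\eps)=\delta$. Then $\rho$ depends only on $(\eps,\delta)$.

\begin{corollary}\label{cor}
For every $\eps>0$ there is a $\delta_0>0$ such that, for all $0<\delta<\delta_0$ and all $k\ge1$, the calibrated Gaussian mechanism is admissible if and only if
$$k\ge k^*=1+\eps\Big/\log\frac{\eps+\rho}{\eps-\rho}.$$
As $\delta\to0$, $k^*\sim2\log(1/\delta)$. Moreover, for every $\eps>0$ and $\delta\in(0,1)$, it is admissible for all sufficiently large $k$.
\end{corollary}
\begin{IEEEproof}
As $\delta\to0$ we have $\rho\to0$ and $k^*\sim\eps^2/(2\rho)=z^2$, while \eqref{eq:size} gives $\log(1/\delta)\sim z^2/2$. For $\rho<\eps$, \eqref{eq:T2} shows that \eqref{eq:T} is equivalent to $k\ge k^*$. For small $\delta$ we have $\rho\le1$, $k^*\ge13$ and $\sigma/\Delta=\sqrt{k/(2\rho)}\ge s_0(1)$. Theorem~\ref{thm:main} then decides every $k$. For the last claim, take $\rho_0=\rho$. All hypotheses of part (b) hold for large $k$.
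\end{IEEEproof}

Thus, for small $\delta$ and $k\ge k^*$, every OSGT mechanism that meets the privacy target exceeds the Gaussian error probability at some level. The same holds for any i.i.d.\ noise whose absolute value has a different law from that of the calibrated Gaussian.

The eight-query experiment in \cite{osgt} uses $\Delta=1$ and Gaussian variance about $400$. There \eqref{eq:T} fails for $\eps\ge0.38$, so at the reported value $\eps=0.9$ the Gaussian can be beaten without a heavier tail. The scalar example in \cite{osgt} has $\rho\approx0.01805$, with $\delta\approx10^{-10}$ at $\eps=1.12$. At this privacy level $k^*\approx35.8$, and part (a) applies to $k\le35$. Since we have not evaluated $s_0$, we do not claim that part (b) applies at $k=36$ in this example. The following weaker bound has explicit constants.

\begin{theorem}\label{thm:explicit}
Let $k\ge2$, $\sigma\ge25\Delta$ and $\sigma'=\sigma^2/(\sigma-12\Delta)$. Let $Y_1,\dots,Y_k$ be independent and dominated by $\N(0,\sigma^2)$, with possibly different laws. If
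$$4\rho\le\eps\le\sqrt{k(k-1)}\,\Delta/\sigma',$$
then $\delta^Y(\eps)$ is at least the privacy profile of $\N(0,\sigma'^2)$ noise at $\eps$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:scores}.
\end{IEEEproof}

As $\sigma/\Delta\to\infty$, we have $\sigma'/\sigma\to1$, and the upper end of this interval is asymptotic to the boundary of \eqref{eq:T}.

\begin{remark}
Independence cannot be dropped from Theorem~\ref{thm:main}(b). Let $k\ge2$ and $\eps>\rho$, and let $U$ be uniform on the unit sphere. Spherically symmetric noise of radius $r$ contributes
$$\Prob[rU_1>z-\mu/2]-e^\eps\Prob[rU_1>z+\mu/2]$$
to the test $E^*$. This is strictly increasing for $|r-z|<\mu/2$. Perturb the Gaussian density smoothly by moving a little mass radially inward within that shell. Each coordinate becomes properly dominated, and $H$ decreases by the differentiation argument of Appendix~\ref{app:a}. The density remains spherically symmetric and log-concave. On every line the best events are half-lines, so the longest shift is the worst one. Hence $\delta$ decreases.
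\end{remark}

\subsection{R\'enyi Differential Privacy}

The R\'enyi advantage of OSGT proved in \cite{osgt} concerns large orders. For dominated noise, an advantage is possible only above the following threshold.

\begin{theorem}\label{thm:renyi}
Let $k\ge1$, $\sigma,\Delta>0$ and $\alpha>1$. If
\begin{equation}\label{eq:R}
(\alpha-1)\exp\Big(\frac{(2\alpha-1)\Delta^2}{2\sigma^2}\Big)\le\alpha,
\end{equation}
then every properly dominated $Y$ has $R^Y_\alpha>\alpha\rho$. Otherwise, some properly dominated symmetric log-concave $Y$ has $R^Y_\alpha<\alpha\rho$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:renyi}.
\end{IEEEproof}

Condition \eqref{eq:R} holds on an interval $(1,\alpha^*]$, where $\alpha^*=\sigma/\Delta+1/2+o(1)$ as $\sigma/\Delta\to\infty$. For the Gaussian baseline of the scalar example in \cite{osgt}, $\alpha^*\approx5.8$.

\subsection{Conversion to an Exponential Gain}

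Theorem~\ref{thm:main}(a) does not quantify the improvement. Converting a R\'enyi bound shows that, for many queries, it is large once $\eps$ exceeds the threshold by a fixed factor.

\begin{theorem}\label{thm:exp}
For every $a>1$ there are constants $c,C,s_1>0$ and a symmetric log-concave $Z$, dominated by $\N(0,1)$, with the following property. For all $k\ge1$ and $\sigma\ge s_1\Delta$, the noise $Y=\sigma Z$ satisfies
$$\delta^Y(\eps)\le C\sqrt k\,e^{-ck}\,\delta^{\N}(\eps)\qquad\text{at }\eps=ak\Delta/\sigma.$$
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exp}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For fixed $\eps$ and sufficiently small $\delta$, i.i.d.\ noise can improve on the Gaussian mechanism for all monotone losses at once exactly when there are fewer than $k^*\sim2\log(1/\delta)$ queries. From $k^*$ onward, any gain of the kind offered by OSGT must be paid for at some error level.

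We have not determined whether the side conditions in Theorem~\ref{thm:main}(b) can be removed, or the largest gain possible when \eqref{eq:T} fails. Our i.i.d.\ constructions concern coordinatewise sensitivity. For the full Euclidean ball, the lower bounds remain valid but the threshold may be different.

\appendices

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

For $k\ge2$, use \eqref{eq:family} with the $x_0$ of Proposition~\ref{prop:var}. Then $L(Y_\theta)/\theta$ is a negative constant. For $k=1$, failure of \eqref{eq:T} means $a_->0$. Taking $x_0=a_+$ gives $L(Y_\theta)/\theta=-\beta_0(a_-)<0$.

By Proposition~\ref{prop:sym}(ii), for small $\theta\ge0$,
$$\delta^{Y_\theta}(\eps)=\int_{\R^k}\Big(\prod_if_\theta(y_i-h)-e^\eps\prod_if_\theta(y_i)\Big)_+dy.$$
The expression in parentheses is a polynomial in $\theta$ with integrable coefficients. At $\theta=0$, it is positive exactly on $E^*$ and vanishes only on a hyperplane. By dominated convergence, the right derivative at zero is the integral of the linear coefficient over $E^*$. This integral is $L(Y_\theta)/\theta<0$.

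Fix a small $\theta>0$, so that $\delta^{Y_\theta}(\eps)<\delta^{\N}(\eps)$. Let $Y=rY_\theta$ with $r<1$ close to $1$. The density depends continuously on $r$ in $L^1$, so the strict inequality persists. Since $f_\theta>0$, \eqref{eq:dom} is now strict for every $y>0$. \hfill$\blacksquare$

\section{A Normal-Scores Test and Proof of Theorem~\ref{thm:explicit}}\label{app:scores}

For a symmetric dominated $Y$, let
$$S(x)=\inf\{y:\Prob[Y\le y]\ge\Phi(x)\}.$$
Then $S(G)$ has the law of $Y$, and $0\le S(x)\le x$ for $x>0$. For $k\ge2$ and $|b|\le\sqrt v$, let $p$ be the density on $[0,\infty)$ of the absolute value of an $\N(b,v)$ variable. Then $p(0)\le2/\sqrt\pi<1.13$, and for $x>0$,
\begin{equation}\label{eq:unimodal}
-p'(x)=\frac{p(x)}v\Big(x-b\tanh\frac{bx}v\Big)\ge\frac{p(x)}v\Big(x-\sqrt v\tanh\frac x{\sqrt v}\Big)>0.
\end{equation}
Define $\Gamma(Y)=\int_0^\infty(x-S(x))\,|p'(x)|\,dx\ge0$.

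\begin{lemma}\label{lem:scores}
Let $k\ge2$, $h\le1/25$, $0\le t\le2h+\sqrt v$ and $b=t-2h$. Let $Y_1,\dots,Y_k$ be independent, symmetric and dominated. There is a test of $\mathbf Y$ against $\mathbf Y+h\mathbf 1$ with size $Q(\sqrt kt)$ and power at least $\E\,Q(\sqrt k(t-D))$, where $D$ is a random variable satisfying
$$0\le D\le2h,\qquad\operatorname{Var}D\le\frac{2h^2}k,\qquad\E D\ge h\Big(1-12h+\frac1k\sum_i\Gamma(Y_i)\Big).$$
\end{lemma}
\begin{IEEEproof}
The first four steps concern one coordinate, whose index we omit.

\emph{Step 1: normal scores.} Let $P$ and $P'$ be the laws of $Y$ and $Y+h$. Set
$$B(u)=\max\{\E_P\chi:\ 0\le\chi\le1,\ \E_{P'}\chi\le u\}.$$
This function is concave and nondecreasing, with $u\le B(u)\le1$. Let $U$ be the rank under $P$ of the observed likelihood ratio $dP'/dP\in[0,\infty]$, with ties broken uniformly at random. Under $P$, $U$ is uniform on $[0,1]$. By the Neyman--Pearson lemma, for $r\in(0,1)$ we have $P'[U\le r]\le u$ if and only if $r\le B(u)$. So $B$ is a quantile function of $U$ under $P'$.

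The score $\Phi^{-1}(U)$ therefore has the law of $G$ under $P$ and of $\tau(G)$ under $P'$, where $\tau=\Phi^{-1}\circ B\circ\Phi$ is nondecreasing and may equal $+\infty$. Write $d(x)=\tau(x)-x\ge0$.

\emph{Step 2: $d$ cannot decrease quickly.} Let $\lambda=\varphi/Q$ and $\nu=(\log\lambda)'$, so that $\nu(x)=\lambda(x)-x>0$. Since $\nu'(x)=-\operatorname{Var}(G\mid G>x)\in(-1,0)$, the function $\lambda$ is increasing and log-concave, and $\nu(x)\le\sqrt{2/\pi}+\max(-x,0)$.

By concavity, $(1-B(u))/(1-u)$ is nonincreasing. Equivalently, $\int_x^{\tau(x)}\lambda$ is nondecreasing in $x$. Suppose that $d(x)\ge s\ge0$ and $x'\ge x$, and put $r=\lambda(x)/\lambda(x')\le1$. Monotonicity and log-concavity of $\lambda$ give
$$\int_{x'}^{x'+rs}\lambda\le r\int_{x'}^{x'+s}\lambda\le\int_x^{x+s}\lambda\le\int_{x'}^{\tau(x')}\lambda.$$
Hence
\begin{equation}\label{eq:slow}
d(x')\ge rs\ge s\big(1-(x'-x)\nu(x)\big).
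\end{equation}

\emph{Step 3: a grid.} For integer $j$, let
$$x_j=\Phi^{-1}\big(\Prob[Y<jh]+\tfrac12\Prob[Y=jh]\big)\in[-\infty,\infty].$$
Then $x_{-j}=-x_j$, and $x_j\ge jh$ for $j\ge0$. The intervals $I_j=[x_j,x_{j+1})\cap\R$ thus partition $\R$. A randomized threshold test at $(j+1)h$ shows that $B(\Phi(x_j))\ge\Phi(x_{j+1})$. So $\tau(x)\ge x_{j+1}$ for every real $x\ge x_j$.

For $y\in I_j$, let $w(y)=\min(x_{j+1}-x_j,2h)$. The point $x=\max(x_j,y-2h)$ satisfies $d(x)\ge x_{j+1}-x\ge w(y)$. By \eqref{eq:slow},
\begin{equation}\label{eq:window}
d(y')\ge\ell(y):=\big(w(y)-8h^2\nu(y-2h)\big)_+\qquad\text{for all }y'\in[y,y+2h].
\end{equation}

\emph{Step 4: the mean of $\ell$.} The function $2-w/h$ is nonnegative and almost everywhere even. Its integral over each $I_j$ is at most $h$, because $s(2-s/h)_+\le h$ for $s\ge0$ and it vanishes on unbounded cells. If $j\ge0$ and $x_j<x$, then $jh\le S(x)$. Thus $\int_0^x(2-w/h)\le S(x)+h$ for $x>0$. For $X\sim\N(b,v)$, \eqref{eq:unimodal} and Fubini's theorem give
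$$\E[2-w(X)/h]\le\int_0^\infty(S(x)+h)\,|p'(x)|\,dx=1-\Gamma(Y)+hp(0).$$
Since $b\ge-2h$, we also have $\E\nu(X-2h)\le\sqrt{2/\pi}+1/\sqrt{2\pi}+4h<1.357$. As $1.13+8\cdot1.357<12$,
$$\E\ell(X)\ge h\,(1-12h+\Gamma(Y)).$$

\emph{Step 5: the test.} Reject when the sum of the $k$ scores is at least $kt$. The size is $Q(\sqrt kt)$. Under the shift, the scores can be written as $\tau_i(G_i)$ with independent standard Gaussians $G_i$. Let $\bar G$ be their average, and put
$$X_i=b+G_i-\bar G,\qquad D=\frac1k\sum_i\ell_i(X_i).$$
The vector $(X_i)$ is independent of $\bar G$. Its entries are $\N(b,v)$, with pairwise correlation $-1/(k-1)$. Since $0\le\ell_i\le2h$, Step~4 and Gebelein's inequality give the stated bounds on $D$.

If $\bar G\ge t-D$, then $G_i\ge X_i+2h-D$. By \eqref{eq:window} and monotonicity,
$$\tau_i(G_i)\ge X_i+2h-D+\ell_i(X_i).$$
The right sides sum to $kt$, so the test rejects. Its power is at least $\Prob[\bar G\ge t-D]=\E\,Q(\sqrt k(t-D))$.
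\end{IEEEproof}

To prove Theorem~\ref{thm:explicit}, symmetrize by Proposition~\ref{prop:sym}(i). Let $h'=h(1-12h)=\Delta/\sigma'$ and $t=\eps/(kh')+h'/2$. The assumptions on $\eps$ give $2h\le t\le2h+\sqrt v$. Since $Q$ is convex and decreasing on $[0,\infty)$, the test in Lemma~\ref{lem:scores} has power at least $Q(\sqrt k(t-h'))$. Therefore
$$\delta^Y(\eps)\ge Q(\sqrt k(t-h'))-e^\eps Q(\sqrt kt),$$
which is the profile of $\N(0,\sigma'^2)$ noise. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

By Proposition~\ref{prop:sym}(i), we may assume that $Y$ is symmetric and properly dominated, and we must show $H(\mathbf Y)>\delta^{\N}(\eps)$. Throughout, \eqref{eq:T} holds, $k\ge13$, $\rho\le\rho_0$ and $h\le1/25$. Proposition~\ref{prop:var} gives $0<a\le5/4$. Constants depend only on $\rho_0$.

We first find an $\eta_0=\eta_0(\rho_0)>0$ such that the claim holds when $1-\E Y^2\le\eta_0$. We then treat $1-\E Y^2>\eta_0$ for sufficiently small $h$.

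\subsection{Noise Close to the Gaussian}

Define
$$g=\int_0^\infty\min(1,x^3)\,e^{-x^2/24}\beta(x)\,dx,\qquad\omega=g^{3/5},\qquad\kappa=g^{0.505}.$$
Proper domination gives $0<g\le\int_0^\infty x\beta(x)\,dx=(1-\E Y^2)/4$. So we may assume that $g$ is below any constant depending on $\rho_0$. Note that $\omega^2\le\kappa^2\le\omega$. By Proposition~\ref{prop:var} and \eqref{eq:size},
\begin{equation}\label{eq:gain}
L(Y)/\delta^{\N}(\eps)\ge c(1+z^2)g.
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\log\frac{H(\mathbf Y)}{\delta^{\N}(\eps)}\ge\frac{L(Y)}{\delta^{\N}(\eps)}-C(1+z^2)\kappa^2.
\end{equation}
Since $\kappa^2=g^{1.01}$, these two bounds prove the claim for small $g$.

\emph{Step 1: the size of the perturbation.} For $x'\ge x$ we have $\beta(x')\ge\beta(x)-\varphi(0)(x'-x)$. If $x\le1$ and $r=\beta(x)$, then $r\le1/2$ and $\beta\ge r/2$ on $[x,x+r]$, so $g\ge cr^5$. Thus $\beta\le Cg^{1/5}$ on $[0,1]$. Splitting the first integral below at $g^{1/5}$, and using H\"older's inequality and $\beta\le Q$ in the second, we obtain
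\begin{equation}\label{eq:moments}
\int_0^1x\beta\le Cg^{3/5},\qquad\int_1^\infty xe^{3x}\beta\le g^{3/4}\Big(\int_1^\infty x^4e^{12x+x^2/8}Q\Big)^{1/4}\le Cg^{3/4}.
\end{equation}

Consider the entire function
$$m(s)=e^{-s^2/2}\,\E e^{sY}-1=-2e^{-s^2/2}\int_0^\infty s\sinh(sx)\beta(x)\,dx.$$
Since $|\sinh(sx)|\le|s|xe^{|\operatorname{Re}s|x}$, \eqref{eq:moments} gives $|m(s)|\le C\omega$ for $|s|\le3$. For $s=a+i\zeta$ with $|\zeta|\ge1$, write $\gamma=e^{-\zeta^2/2}$. Then
\begin{equation}\label{eq:high}
\gamma|m(s)|\le C\omega\zeta^2,\qquad\gamma|m(s)|\le C\big(g^{1/8}+|\zeta|g^{5/8}\big).
\end{equation}
The first bound follows in the same way. For the second, split the integral at $r=g^{1/8}$. The part over $[r,\infty)$ is at most $C|s|(g/r^3+g^{3/4})$. On $[0,r]$, integrate by parts. The total variation of $\beta$ there is at most
$$\Prob[0<G\le r]+\Prob[0<Y\le r]\le r+\beta(r).$$
This part is therefore at most $C(r+g^{1/5})$, which proves \eqref{eq:high}.

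On $|s|\le3$, define
$$K(s)=\kappa^2s^2/2+\log(1+m(s)),\qquad R(s)=K(s)-m(s).$$
The functions $m,K,R$ are analytic and even, real on the real axis, and zero at the origin. Moreover, $|K|\le C\omega$ and $|R|\le C\kappa^2$.

\emph{Step 2: a smoothed sum test.} Add independent $\N(0,\kappa^2)$ noise to each output, and reject when the sum exceeds $k(a_++K'(a))$. If $T$ is the sum of all the noise terms, Laplace inversion gives the absolutely convergent integral
$$\Prob[T>t]=\frac1{2\pi i}\int_{a+i\R}\E e^{sT}\,e^{-st}\,\frac{ds}s.$$
From now on, $s=a+i\zeta$ and $\xi=\sqrt k\,\zeta$. Applying this formula to the power and the size of the test yields
$$\frac{H(\mathbf Y)}{\delta^{\N}(\eps)}\ge\Lambda(u),\qquad u=\Big((1+m(s))\,e^{\kappa^2s^2/2-sK'(a)}\Big)^k,$$
where $\Lambda$ is the linear functional
$$\Lambda(f)=\frac{e^{\eps/2-z^2/2}}{\pi\,\delta^{\N}(\eps)}\int_\R e^{-\xi^2/2}f(\xi)\,\frac{i\sin(\mu\xi/2)}{z+i\xi}\,d\xi.$$
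This functional satisfies
\begin{equation}\label{eq:identities}
\Lambda(1)=1,\qquad\Lambda(km)=L(Y)/\delta^{\N}(\eps),\qquad\Lambda(s)=0.
\end{equation}
The first two identities are the same inversion for the test $E^*$, with no coordinate or one coordinate replaced by $Y$. The third holds because $s=(z+i\xi)/\sqrt k$ makes the integrand odd.

Split $\Lambda=\Lambda_{\rm in}+\Lambda_{\rm out}$ according to $|\zeta|\le1$ or $|\zeta|>1$. All functions below satisfy $f(-\xi)=\overline{f(\xi)}$, so both parts are real. By \eqref{eq:size}, the prefactor of $\Lambda$ is at most $C(1+z^2)/\mu$. We also have $|\sin(\mu\xi/2)|\le\mu|\xi|/2$, $1+z^2\le Ck$, and
$$\operatorname{Re}\frac{if}{z+i\xi}=\frac{\xi\operatorname{Re}f-z\operatorname{Im}f}{z^2+\xi^2},\qquad\frac{(1+z^2)\xi^2}{z^2+\xi^2}\le1+\xi^2.$$
It follows that
\begin{align}
|\Lambda_{\rm in}(f)|&\le C\int_{|\xi|\le\sqrt k}e^{-\xi^2/2}(1+\xi^2)\big(|\operatorname{Re}f|+\sqrt k\,|\operatorname{Im}f|\big)\,d\xi,\label{eq:in}\\
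|\Lambda_{\rm out}(f)|&\le Ck^{3/2}\int_{|\zeta|>1}\gamma^k|f|\,d\zeta.\label{eq:out}
\end{align}

For $F\in\{m,K,R\}$, put
$$J_F=k\big(F(a)-aF'(a)\big),\qquad\psi_F=k\big(F(s)-F(a)-i\zeta F'(a)\big).$$
Here $\psi_m$ is defined for all $\zeta$, while $\psi_K$ and $\psi_R$ are used only for $|\zeta|\le1$. Let $\tilde u=e^{-J_K}u$. The next two steps show that
\begin{equation}\label{eq:errors}
|\Lambda(\psi_m)|\le C\omega,\qquad|\Lambda(\tilde u-1-\psi_m)|\le C\kappa^2.
\end{equation}

\emph{Step 3: low frequencies.} For $|\zeta|\le1$ we have $|s|\le2$ and $\tilde u=e^{\psi_K}$. Let $\|F\|$ be the maximum of $|F|$ on $|s|\le3$. Cauchy's estimates and the fact that $F''(a)$ is real give
$$|\psi_F|\le C\|F\|\xi^2,\qquad\sqrt k\,|\operatorname{Im}\psi_F|\le C\|F\||\xi|^3.$$
For any complex $\psi$,
$$|e^\psi-1-\psi|\le|\psi|^2e^{|\psi|},\qquad|\operatorname{Im}(e^\psi-1-\psi)|\le|\operatorname{Im}\psi|\,|\psi|\,e^{|\psi|}.$$
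For small $g$, $|\psi_K|\le\xi^2/4$. Now apply \eqref{eq:in} to $\psi_m$ and to
$$\tilde u-1-\psi_m=(e^{\psi_K}-1-\psi_K)+\psi_R.$$
This proves \eqref{eq:errors} for $\Lambda_{\rm in}$.

\emph{Step 4: high frequencies.} For $|\zeta|>1$, write $\tilde u=(1+n)^k$ and $\psi_m=kn_0$, where
$$1+n=(1+m(s))e^{w},\qquad w=\kappa^2s^2/2-K(a)-i\zeta K'(a).$$
We have $|w|\le C\omega\zeta^2$ and, for small $g$,
$$|e^w|=\frac{e^{-\kappa^2\zeta^2/2}}{1+m(a)}\le1.1\,e^{-\kappa^2\zeta^2/2}.$$
Hence $|e^w-1|\le1.1|w|$ and $|e^w-1-w|\le|w|^2$. Also,
$$n-n_0=m(s)(e^w-1)+(e^w-1-w)+\kappa^2s^2/2-R(a)-i\zeta R'(a).$$
With the first bound in \eqref{eq:high}, these facts give
$$\gamma(|n|+|n_0|)\le C\omega\zeta^2,\qquad\gamma|n-n_0|\le C\kappa^2\zeta^4.$$
The integral $\int_{|\zeta|>1}\zeta^4\gamma^{k-1}d\zeta$ decays exponentially in $k$. So \eqref{eq:out} gives $|\Lambda_{\rm out}(\psi_m)|\le C\omega$ and $|\Lambda_{\rm out}(kn-kn_0)|\le C\kappa^2$.

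It remains to bound $N=(1+n)^k-1-kn$. By Taylor's formula,
\begin{equation}\label{eq:N}
\gamma^k|N|\le k^2(\gamma|n|)^2\max(\gamma,\gamma|1+n|)^{k-2}.
\end{equation}
Since $|\zeta|e^{-\kappa^2\zeta^2/4}\le1/\kappa$, the second bound in \eqref{eq:high} gives
$$\gamma|1+n|\le1.1\gamma+M,\qquad M=Cg^{0.12}e^{-\kappa^2\zeta^2/4}.$$
Where $M\le\gamma/10$, the right side of \eqref{eq:N} is at most $Ck^2\omega^2\zeta^4(1.2\gamma)^{k-2}$. As $1.2e^{-1/2}<1$, this region contributes at most $C\omega^2$ to \eqref{eq:out}.

Where $M>\gamma/10$, the right side of \eqref{eq:N} is at most $k^2(22M)^k$. For small $g$ we have $22M\le1/2$. Because $k\ge13$, this region contributes at most
$$Ck^{7/2}\,2^{13-k}\int_\R(22M)^{13}d\zeta\le Cg^{1.56}/\kappa=Cg^{1.055}\le C\kappa^2.$$
This completes the proof of \eqref{eq:errors}.

\emph{Step 5: collecting the terms.} For small $g$, \eqref{eq:errors} shows that $\Lambda(\tilde u)>0$ and $\log\Lambda(\tilde u)=\Lambda(\psi_m)+O(\kappa^2)$. Since $\psi_m=km-km'(a)s-J_m$, \eqref{eq:identities} gives $\Lambda(\psi_m)=L(Y)/\delta^{\N}(\eps)-J_m$. Therefore
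$$\log\Lambda(u)=\frac{L(Y)}{\delta^{\N}(\eps)}+J_R+O(\kappa^2).$$
Finally, $R$ is even and $R(0)=0$, so $|J_R|\le C\kappa^2ka^2=C\kappa^2z^2$. This proves \eqref{eq:goal} and fixes $\eta_0$.

\subsection{Noise Far from the Gaussian}

Suppose that $1-\E Y^2>\eta_0$. Apply Lemma~\ref{lem:scores} with $t=a_+$, which is allowed since $a_-<\sqrt v$. The test has the same size as $E^*$ under Gaussian noise. It suffices to show that its power exceeds $Q(\sqrt ka_-)$.

We have
$$\eta_0<2\int_0^\infty(x^2-S(x)^2)\varphi(x)\,dx\le4\int_0^\infty x\,(x-S(x))\,\varphi(x)\,dx.$$
Since $x-S(x)\le x$, there is a compact interval in $(0,\infty)$, depending only on $\eta_0$, that contributes at least $\eta_0/2$ to the right side. On this interval, \eqref{eq:unimodal} bounds $|p'|$ below uniformly in $v\in[1/2,1]$ and $|b|\le\sqrt v$. Hence $\Gamma(Y)\ge\Gamma_0$ for some $\Gamma_0=\Gamma_0(\eta_0)>0$. If $h\le\Gamma_0/24$, then $\E D\ge h(1+\Gamma_0/2)$.

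If $t\ge2h$, Jensen's inequality shows that the power is at least $Q(\sqrt k(t-\E D))>Q(\sqrt ka_-)$.

If $t<2h$, both $\sqrt k(t-\E D)$ and $\sqrt ka_-$ lie in $[-2\mu,2\mu]$. Since $Q''\ge-1/4$, the power is at least
$$Q(\sqrt k(t-\E D))-\frac k8\operatorname{Var}D\ge Q(\sqrt ka_-)+\frac{\Gamma_0}2\mu\varphi(2\mu)-\frac{h^2}4.$$
Here $h\le\mu\le\sqrt{2\rho_0}$, so the last two terms have a positive sum once $h$ is below a constant depending only on $\rho_0$. Choosing $s_0$ to enforce these upper bounds on $h$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:renyi}}\label{app:renyi}

The divergence is additive over coordinates, so take $k=1$. Let $Y$ be dominated. We may assume $R^Y_\alpha<\infty$. For $r\ge0$ and $T>0$, convexity gives
$$r^\alpha\ge\alpha T^{\alpha-1}r-(\alpha-1)T^\alpha.$$
Let $r$ be the likelihood ratio of $Y+t$ to $Y$, and let $T(y)=e^{ty-h^2/2}$. Integrating against the law of $Y$ and averaging over $t=\pm h$ gives $e^{(\alpha-1)R^Y_\alpha}\ge\E w(Y)$, where
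$$w(y)=\alpha e^{(\alpha-1)h^2/2}\cosh((\alpha-1)hy)-(\alpha-1)e^{-\alpha h^2/2}\cosh(\alpha hy).$$
Direct calculation gives $\E w(G)=e^{(\alpha-1)\alpha\rho}$. For $n\ge1$, the coefficient of $y^{2n}$ in $w$ is a positive multiple of
$$(\alpha-1)^{2n-1}e^{(2\alpha-1)h^2/2}-\alpha^{2n-1}.$$
Under \eqref{eq:R}, this is nonpositive for $n=1$ and negative for $n\ge2$. So $w$ is strictly decreasing in $|y|$, and proper domination gives $\E w(Y)>\E w(G)$.

If \eqref{eq:R} fails, then $w'>0$ on some interval $(0,x_0)$. With this $x_0$ in \eqref{eq:family},
$$\frac d{d\theta}\Big|_{\theta=0}\int f_\theta(y-h)^\alpha f_\theta(y)^{1-\alpha}dy=\int w\beta_0'=-2\int_0^{x_0}w'\beta_0<0.$$
Differentiation is justified because $\beta_0'/\varphi$ is bounded. Proposition~\ref{prop:sym}(ii) now gives $R^{Y_\theta}_\alpha<\alpha\rho$ for small $\theta>0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

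Since $a>1$, we can choose $x_0$ so that $a\sinh(ax)>x\cosh(ax)$ on $(0,x_0)$. Use this $x_0$ in \eqref{eq:family}, and put $r=f_\theta/\varphi$. Let $h\le1$ and $\alpha=1/2+a/h$, so that $(\alpha-1)h=a_-$. Completing the square gives
$$e^{-\alpha(\alpha-1)h^2/2}\int f_\theta(y-h)^\alpha f_\theta(y)^{1-\alpha}dy=\int\varphi(x-a_-)\,r(x)^\alpha r(x+h)^{1-\alpha}dx.$$
The function $\log r$ is bounded and Lipschitz. As $h\to0$, the right side therefore tends to
$$I(\theta)=\int\varphi(x-a)\,r(x)\,e^{-ar'(x)/r(x)}dx.$$
We have $I(0)=1$, and two integrations by parts give
$$I'(0)=e^{-a^2/2}\int\beta_0'(x)\,e^{ax}(1+a^2-ax)\,dx=-2a^2e^{-a^2/2}\int_0^{x_0}\beta_0(x)\big(a\sinh(ax)-x\cosh(ax)\big)\,dx<0.$$
Fix a small $\theta>0$ and a $c>0$ with $I(\theta)<e^{-c}$, and let $Z=Y_\theta$. By Proposition~\ref{prop:sym}(ii), for all sufficiently small $h$ and all $k$,
$$e^{(\alpha-1)R^Z_\alpha}\le e^{-ck}\,e^{(\alpha-1)\alpha\rho}.$$

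The inequality $(t-1)_+\le t^\alpha/\alpha$ yields $\delta^Z(\eps)\le e^{(\alpha-1)(R^Z_\alpha-\eps)}/\alpha$, a slightly weaker form of the conversion in \cite{cks}. Here $(\alpha-1)(\alpha\rho-\eps)=-ka_-^2/2$ and $1/\alpha\le\mu/z$. The lower bound in \eqref{eq:size} gives
$$\frac{\delta^Z(\eps)}{\delta^{\N}(\eps)}\le C\,\frac{1+z^2}z\,e^{-ck}.$$
Since $z=a\sqrt k\ge1$, the theorem follows. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{osgt} P. Sadeghi and M. Korki, ``Offset-symmetric Gaussians for differential privacy,'' arXiv:2110.06412, 2021.
\bibitem{geng} Q. Geng, W. Ding, R. Guo, and S. Kumar, ``Tight analysis of privacy and utility tradeoff in approximate differential privacy,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{huber} G. Muthukrishnan and S. Kalyani, ``Grafting Laplace and Gaussian distributions: A new noise mechanism for differential privacy,'' \emph{IEEE Trans. Inf. Forensics Security}, 2023.
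\bibitem{zhang} X. Zhang, M. Ould Haye, and Y. Q. Zhao, ``Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy,'' arXiv:2608.31138, 2026.
\bibitem{gilani} A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, ``Optimizing noise distributions for differential privacy,'' in \emph{Proc. ICML}, 2025.
\bibitem{dsz} J. Dong, W. J. Su, and L. Zhang, ``A central limit theorem for differentially private query answering,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{schrodinger} W. Alghamdi \emph{et al.}, ``Schr\"odinger mechanisms: Optimal differential privacy mechanisms for small sensitivity,'' in \emph{Proc. ISIT}, 2023.
\bibitem{wei} Y. Wei, A. Bienstock, and A. Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' in \emph{Proc. ICML}, 2026, arXiv:2606.08681.
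\bibitem{birnbaum} Z. W. Birnbaum, ``On random variables with comparable peakedness,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{hwang} J. T. Hwang, ``Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions,'' \emph{Ann. Statist.}, vol.~13, 1985.
\bibitem{awan} J. Awan and A. Ramasethu, ``Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance,'' arXiv:2308.08343, 2023.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol.~84, 2022.
\bibitem{cs} H. Chernoff and I. R. Savage, ``Asymptotic normality and efficiency of certain nonparametric test statistics,'' \emph{Ann. Math. Statist.}, vol.~29, 1958.
\bibitem{gw} J. L. Gastwirth and S. S. Wolff, ``An elementary method for obtaining lower bounds on the asymptotic power of rank tests,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
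\bibitem{saddle} W. Alghamdi \emph{et al.}, ``The saddle-point method in differential privacy,'' in \emph{Proc. ICML}, 2023.
\bibitem{balle} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. ICML}, 2018.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{gebelein} H. Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, 1941.
\bibitem{cks} C. L. Canonne, G. Kamath, and T. Steinke, ``The discrete Gaussian for differential privacy,'' in \emph{Proc. NeurIPS}, 2020.
\end{thebibliography}
\end{document}
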